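# Tight Closed Loop Guarantees for Sensing Diffusive Markov Chains with Finite-Output Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams, Fisher and Willsky conjectured that, for diffusive processes, greedy measurement selection may have a guarantee relative to the optimal closed loop policy. We find the best such guarantee for finite-state Markov chains whose transitions contract mutual information by a factor $\alpha<1$ on every input, observed by sensors with $m$ outputs. Over problems whose optimal information rate is at least $r\le 1/e$, the worst ratio of optimal to greedy reward is
$$\Theta\big((\log(1/r))^{\gamma}\big),\qquad \gamma=\frac{\log m}{\log(m/\alpha)},$$
with constants depending only on $\alpha$ and $m$. Thus no constant factor holds, even with binary sensors and arbitrarily small $\alpha>0$. Under the Exponential Time Hypothesis, for rational $\alpha$, no deterministic polynomial time controller achieves a smaller exponent.

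## 1 Introduction

A tracking system must repeatedly decide where to point a detector or which node of a network to query. A common rule selects the measurement having the largest mutual information (MI) with the hidden state, given the values received so far. This greedy rule overlooks one use of a measurement: its value may show which measurement to take next. When the state is continually perturbed by noise, such advice soon becomes stale, and one may hope that overlooking it costs little.

For open loop selection, greedy guarantees follow from submodularity [2]. Williams, Fisher and Willsky [1] proved that sequential greedy selection is within a factor $2$ of the open loop optimum, and within $1+\alpha$ for diffusive processes. They showed by example that no guarantee holds in general against the *closed* loop optimum. They conjectured that diffusiveness might restore one, although a much weaker one [1, Section 4.1].

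Later closed loop guarantees rest on other hypotheses, such as adaptive submodularity [3], independent items [4], or a static state with a fixed pool of tests satisfying a separation condition [5]. Bad examples for greedy information gain are known in static problems [6], and hardness results are known for Kalman filter sensor selection under squared error [7]. We are not aware of published work that determines the closed loop ratio for diffusive processes.

We study Markov chains that are diffusive in the sense of Definition 1 below, with $m$-output sensors and an optimal rate of at least $r\le1/e$ nats per stage. Put $\ell=\log(1/r)$.

- The greedy heuristic is within a factor $O(\ell^\gamma)$ of the closed loop optimum, whatever the horizon and the numbers of states and sensors (Theorem 1).
- This order is attained for every $\alpha$ and $m$, also against open loop planning and receding horizon control of any fixed depth (Theorem 2). Stationary examples attain it up to a factor $\log\ell$ (Theorem 3).
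- Under the Exponential Time Hypothesis (ETH), for rational $\alpha$, no deterministic polynomial time controller improves the exponent (Theorem 4).

For binary sensors and $\alpha=1/2$, the worst ratio therefore has order $\sqrt{\log(1/r)}$.

Throughout, $\alpha\in(0,1)$ and $m\ge2$ are fixed, and $c,C$ denote positive constants depending only on them. Logarithms are natural and $H_b$ is binary entropy.

**Definition 1.** *A transition kernel $T$ is $\alpha$-diffusive if $I(y;x')\le\alpha I(y;x)$ for every joint law of $(y,x)$, where $x'$ is drawn from $T(\cdot|x)$ independently of $y$ given $x$.*

This is a strong data processing inequality. It holds, for instance, if with probability $1-\alpha$ the next state is drawn from a fixed distribution. Write
$$F(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)},\qquad h^2(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2=2-2F(\mu,\nu).$$
The contraction coefficients of a kernel for MI, relative entropy and $h^2$ coincide ([9, Theorem 1]; see [8, Section 2.1]). Hence every $\alpha$-diffusive kernel satisfies
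$$h^2(\mu T,\nu T)\le\alpha\,h^2(\mu,\nu)\quad\text{for all }\mu,\nu.\tag{1}$$
We also use the standard bound $h^2(\mu,\nu)\le D(\mu\|\nu)$.

## 2 A Closed Loop Performance Guarantee

The origin of the exponent can be seen informally. With two stages, the first output steers the controller to one of at most $m$ sensors, so feedback gains at most a factor $m$. The last $j$ outputs similarly gain at most $m^j$. Older information is discounted by $\alpha^j$, but it can be used to detect rare events, each worth about $\ell$ nats. The minimum over $j$ of $m^j+\ell\alpha^j$ has order $\ell^\gamma$. We now make this precise.

**Assumption 1.** *The state $X=(x_1,\dots,x_L)$ is a finite-state Markov chain with $\alpha$-diffusive kernels, which may vary with time. At stage $t$ one sensor $u_t$ is chosen from a finite set, which may also vary. Given $X$ and the history $Z_t=(z_1,\dots,z_{t-1})$, the output $z_t\in\mathbb Z_m$ has law $W_t^{u_t}(\cdot|x_t)$.*

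A policy $\pi$ chooses $u_t$ as a function of $Z_t$. Its reward is
$$J(\pi)=I(X;z_1,\dots,z_L)=\sum_{t=1}^L I(x_t;z_t|Z_t).$$
Let $J^c$ be the largest reward of any policy, and $J^o$ the largest reward of a fixed sequence of sensors. Randomization increases neither. For $0<r\le1/e$, let $\mathcal P_r$ be the class of problems satisfying Assumption 1 and $J^c\ge rL$.

**Definition 2.** *At each history, a receding horizon policy of depth $w$ finds a closed loop plan maximizing the expected reward of the next $w$ stages (fewer near the end), and applies its first choice. The greedy heuristic is the case $w=1$, and its reward is $J^g$. Ties may be broken arbitrarily.*

Let $\nu_t$ be the law of $x_t$, and define
$$Q_t^u=\sum_x\nu_t(x)W_t^u(\cdot|x),\qquad b_t=\max_u\sum_x\nu_t(x)D\big(W_t^u(\cdot|x)\,\|\,Q_t^u\big),\qquad B=\sum_tb_t.$$
Thus $b_t$ is the best reward available at stage $t$ when nothing has been observed.

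**Lemma 1.** $(1-\alpha)B\le J^o\le2J^g$.

*Proof.* The second inequality is [1, Theorem 5]. For the first, use a fixed sequence of sensors attaining each $b_t$, and put $E_t=I(x_t;Z_{t+1})\ge b_t$ and $E_0=0$. The chain rule and Definition 1 give
$$E_t\le\alpha E_{t-1}+I(x_t;z_t|Z_t).$$
Summing shows that this sequence earns at least $(1-\alpha)\sum_tE_t$. □

Now fix an optimal closed loop policy. Let $\mu_t$ be the posterior of $x_t$ given $Z_t$, and set
$$\Delta_t^2=\mathrm E\big[1-F(\mu_t,\nu_t)^2\big],\qquad s_t=\mathrm E\,h^2\big(W_t^{u_t}(\cdot|x_t),Q_t^{u_t}\big),\qquad S=\sum_ts_t.$$
As in the filtering analysis of Boyen and Koller [10], contraction prevents the effects of past steps from accumulating.

**Lemma 2.** *Let $\beta=\alpha(2-\alpha)$ and $A=\beta/(1-\sqrt\beta)^2$. Then $\sum_t\Delta_t^2\le AS$.*

*Proof.* Let $P(x,Z)$ be the joint law of $(x_t,Z_t)$. Projecting each vector $\sqrt{P(\cdot,Z)}$ onto the unit vector $\sqrt{\nu_t}$ shows that
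$$\Delta_t=\min_f\big\|\sqrt{P(x,Z)}-\sqrt{\nu_t(x)}\,f(Z)\big\|_2.$$
Let $\Delta_t^+$ be the same quantity for the pair $(x_t,Z_{t+1})$. Take a minimizer $f$ for $\Delta_t$, and abbreviate $W=W_t^{u_t}(z|x)$ and $Q=Q_t^{u_t}(z)$. The function $f\sqrt Q$ depends only on $(Z,z)$, and
$$\sqrt{PW}-\sqrt{\nu_t}\,f\sqrt Q=\sqrt P\,(\sqrt W-\sqrt Q)+(\sqrt P-\sqrt{\nu_t}\,f)\sqrt Q.$$
The terms on the right have norms $\sqrt{s_t}$ and $\Delta_t$. Hence $\Delta_t^+\le\Delta_t+\sqrt{s_t}$.

If two distributions have $F=1-y$, then by (1) their images under the transition have $F\ge1-\alpha y$. For $y\in[0,1]$,
$$1-(1-\alpha y)^2=\alpha y(2-\alpha y)\le\beta y(2-y)=\beta\big(1-(1-y)^2\big).$$
Applying this to $\nu_t$ and the posterior of $x_t$ given $Z_{t+1}$ yields
$$\Delta_{t+1}\le\sqrt\beta\,(\Delta_t+\sqrt{s_t}).$$
Since $\Delta_1=0$, taking Euclidean norms over $t$ gives $\|\Delta\|\le\sqrt\beta(\|\Delta\|+\sqrt S)$, as required. □

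The next lemma separates the recent outputs from the older ones.

**Lemma 3.** *Suppose that $0\le\phi_t^u(x)\le M$ and $\sum_x\nu_t(x)\phi_t^u(x)\le b_t+\theta$ for all $t,u$. For every integer $j\ge0$,*
$$\sum_t\mathrm E\,\phi_t^{u_t}(x_t)\le2m^j(B+\theta L)+4MA\alpha^jS.\tag{2}$$

*Proof.* Put $\tau=\max(1,t-j)$ and condition on $Z_\tau$. The policy can then reach at most $m^j$ sensors at stage $t$. Let $\Phi(x)$ be the maximum of $\phi_t^u(x)$ over these sensors. It is at most $M$, and its mean under $\nu_t$ is at most $m^j(b_t+\theta)$.

Let $\mu$ be the law of $x_t$ given $Z_\tau$. The pointwise inequality $\mu\le2\nu_t+2(\sqrt\mu-\sqrt{\nu_t})^2$ gives
$$\mathrm E[\phi_t^{u_t}(x_t)|Z_\tau]\le\sum_x\mu(x)\Phi(x)\le2m^j(b_t+\theta)+2Mh^2(\mu,\nu_t).$$
If $\tau=1$, the last term vanishes. Otherwise, $j$ applications of (1) give
$$\mathrm E\,h^2(\mu,\nu_t)\le\alpha^j\,\mathrm E\,h^2(\mu_\tau,\nu_\tau)\le2\alpha^j\Delta_\tau^2.$$
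Sum over $t$ and apply Lemma 2. □

**Theorem 1.** *Every problem in $\mathcal P_r$ satisfies*
$$J^c\le C\ell^\gamma\min(J^o,J^g).$$

*Proof.* First apply (2) with $\phi_t^u(x)=h^2(W_t^u(\cdot|x),Q_t^u)$, $M=2$ and $\theta=0$. Choose a constant $j_0$ with $8A\alpha^{j_0}\le1/2$. Then $S\le2m^{j_0}B+S/2$, so
$$S\le4m^{j_0}B.\tag{3}$$

Next put $j=\lceil\log\ell/\log(m/\alpha)\rceil$, so that $m^j\le m\ell^\gamma$ and $\ell\alpha^j\le\ell^\gamma$. Define
$$\theta=\frac r{4m^j},\qquad \tilde Q_t^u(z)=\frac{Q_t^u(z)+\theta/m}{1+\theta},\qquad \phi_t^u(x)=D\big(W_t^u(\cdot|x)\,\|\,\tilde Q_t^u\big).$$
The mean of $\phi_t^u$ under $\nu_t$ is at most $b_t+\log(1+\theta)\le b_t+\theta$. Its values are at most $M=\log(2m/\theta)\le C\ell$.

MI is at most the mean divergence of the channel from any reference output law. Applying this at each history gives $I(x_t;z_t|Z_t)\le\mathrm E\,\phi_t^{u_t}(x_t)$. By (2) and (3),
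$$J^c\le2m^jB+\frac{rL}2+C\ell\alpha^jB.$$
Since $rL\le J^c$, we obtain $J^c\le C\ell^\gamma B$. Lemma 1 completes the proof. □

### 2.1 Comparison to the open loop assumption

The condition used in [1, Eq. (7)] concerns only the available sensors. Imposed at every history $\zeta$, it reads
$$I(x_{t+1};z_t^u|Z_t=\zeta)\le\alpha I(x_t;z_t^u|Z_t=\zeta).\tag{4}$$
Definition 1 implies (4), so all of our lower bounds hold under (4). However, (4) alone gives no guarantee in terms of $\alpha$, $m$ and $r$, because it allows slow learning of a static parameter.

**Example 1.** Let $x_t=(a,e_t,\omega_t,\xi_t)$, where $a$ is uniform on $\{0,1\}^k$ and never changes. The other components are fresh independent bits: $e_t$ has mean $\alpha$, $\omega_t$ is fair, and $\xi_t$ has a small entropy $\epsilon$. There are three kinds of sensor:

- One sensor reports $\xi_t$.
- *Test $a'$* reports $\omega_t$ if $a=a'$, and an independent fair bit otherwise.
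- *Read $i$* takes $a_i$ if $e_t=1$ and $\omega_t$ otherwise, and flips it with probability $(1-\theta)/2$.

The first two kinds give no information about $x_{t+1}$. For the third, put $\psi(\theta)=\log2-H_b((1-\theta)/2)$ and $d=\log2-H(z_t^u|Z_t=\zeta)\ge0$. Then (4) becomes $\psi(\alpha\theta)-d\le\alpha(\psi(\theta)-d)$, which holds because $\psi$ is convex and $\psi(0)=0$.

Choose $\theta>0$ and $k$ with $\psi(\theta)<\epsilon$ and $2^{-k}\log2<\epsilon$. Greedy always observes $\xi_t$ and has rate $\epsilon$. A policy that reads each digit often enough, and thereafter tests its estimate of $a$, has rate arbitrarily close to $\log2$ for large $L$.

## 3 Tightness of Bound

Our examples contain a target that is rarely present and carries a key. When it is absent, attempts to read the key return uniform noise. Reading therefore earns little reward and leaves the target's presence unlikely. A final detector fires only if it is given the key of a target that is present, and that rare output is very informative.

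Using one output to address another sensor comes from [1, Example 2], and hiding digit tests behind more attractive alternatives appears in [6]. The large information carried by rare signals is familiar from capacity per unit cost [11]. Here these effects are balanced against diffusion.

### 3.1 From guessing games to sensing problems

A *guessing game* has a random secret $\sigma$ from a finite set, a key $a$ determined by $\sigma$, and $K$ rounds. In each round the player chooses a query from a prescribed finite set of $\mathbb Z_m$-valued functions, and learns its value at $\sigma$. The player then guesses $a$. A strategy $\pi$ specifies a move after every string of answers, including impossible strings. Let $v(\pi)$ be its probability of success.

**Lemma 4.** *There is $K_0=K_0(\alpha,m)$ with the following property. Given a game with $K\ge K_0$ rounds and an integer $k\ge1$, put*
$$n=\lceil m^k\alpha^{-K}\rceil,\qquad p=2^{-n},\qquad\kappa=1+\frac{\log m}{1-\alpha}.$$
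*There is a problem satisfying Assumption 1, with $L=K+1$, whose policies are the strategies of the game and satisfy*
$$\tfrac12\,p\,m^kv(\pi)\le J(\pi)\le p\big(\kappa+4m^kv(\pi)\big).\tag{5}$$
*If some strategy always succeeds, the problem belongs to $\mathcal P_r$ for every $r\le e^{-n}$.*

*Proof.* Let $x_1=\sigma$ with probability $p$, and $x_1=\bot$ otherwise. Each transition keeps the state with probability $\alpha$ and otherwise replaces it by $\bot$. This kernel is $\alpha$-diffusive.

At stages $t\le K$ the sensors are the queries of round $t$. They answer truthfully if $x_t\ne\bot$, and return independent uniform noise otherwise. At stage $L$ there is one sensor for each guess. It outputs $1$ if $x_L\ne\bot$ and the guess is correct, and $0$ otherwise.

The reward at stage $t\le K$ is at most
$$\log m-\Pr(x_t=\bot)\log m=p\alpha^{t-1}\log m.$$
These stages contribute at most $p(\kappa-1)$ in total.

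The last reward is $H(z_L|Z_L)$. Put $q=p\alpha^K$ and $v=v(\pi)$. A target present at stage $L$ was present throughout, so $\Pr(z_L=1)=qv$. The choice of $n$ gives
$$pm^k\le qn\le2pm^k,\qquad\log(1/q)\le n\log2+\log n\le2n.$$
Using $H_b(y)\le y\log(e/y)$, we obtain
$$H(z_L|Z_L)\le qv\log(1/q)+qv\log(e/v)\le4pm^kv+p.$$
This proves the upper bound in (5).

Every value of $Z_L$ has probability at least $(1-p)m^{-K}\ge m^{-K}/2$. Hence $\Pr(z_L=1|Z_L)\le2pm^K$, and
$$H(z_L|Z_L)\ge qv\log\frac1{2pm^K}\ge\frac{qvn}2\ge\frac{pm^kv}2.\tag{6}$$
The middle inequality holds for large $K$, since $n\ge\alpha^{-K}$ and $\log2>1/2$.

Finally, if $v=1$ then $J(\pi)\ge p\ge(K+1)e^{-n}$, again for large $K$. □

### 3.2 Greedy and receding horizon control

**Theorem 2.** *For every $r\in(0,1/e]$ and integer $w\ge1$ there is a problem in $\mathcal P_r$ on which*
$$J^c\ge c\,(\alpha^w\ell)^\gamma\,J(\pi)$$
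*for every open loop policy $\pi$ and every receding horizon policy $\pi$ of depth $w$. In particular, the suprema of $J^c/J^g$ and $J^c/J^o$ over $\mathcal P_r$ are both $\Theta(\ell^\gamma)$.*

*Proof.* By reducing $c$, we may assume that $\alpha^w\ell\ge2(m/\alpha)^{K_0}$. Let $k$ be the largest integer with $\lceil m^k\alpha^{-(k+w-1)}\rceil\le\ell$, and put $K=k+w-1$. Then $k\ge K_0$. Maximality gives $(m/\alpha)^{k+1}\ge\alpha^w\ell/2$, so
$$m^{k+1}\ge(\alpha^w\ell/2)^\gamma.\tag{7}$$

The secret consists of a key $a$, uniform on $\mathbb Z_m^k\setminus\{0\}$, and independent uniform decoy digits $d_1,\dots,d_K$. In round $t\le k$ the player may ask for $a_t$ or $d_t$. In later rounds only $d_t$ is available. Apply Lemma 4. Reading the key always succeeds, so the problem lies in $\mathcal P_r$ and $J^c\ge pm^k/2$.

We claim that a receding horizon policy of depth $w$ asks only for decoys. Suppose that it has done so before stage $t\le k$, with history $\zeta$. Decoy outputs are independent and uniform, even conditionally on the key and the target's lifetime. The planning window ends by stage $K$, so the reward of a plan is
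$$H(z_t,\dots,z_{t+w-1}|Z_t=\zeta)-\sum_{i=t}^{t+w-1}\Pr(x_i=\bot)\log m.$$
The sum does not depend on the plan. Asking only for decoys makes the entropy equal to its maximum $w\log m$. Asking for $a_t$ makes $z_t$ nonuniform, since $a_t$ is nonuniform and the target is present with positive probability. Every plan beginning with $a_t$ is therefore strictly worse, which proves the claim.

The final guess of this policy is independent of $a$, as is that of any open loop policy. In both cases $v(\pi)\le1/(m^k-1)\le2m^{-k}$. By (5), $J(\pi)\le p(\kappa+8)$, and (7) completes the proof. □

Thus a constant factor guarantee on $\mathcal P_r$ requires a depth of at least $\log\log(1/r)/\log(1/\alpha)-O(1)$.

### 3.3 Specialization to stationary problems

The exponent is unchanged if the model is time invariant and the horizon is long.

**Theorem 3.** *For every sufficiently small $r$ there are a stationary, time-homogeneous chain and a fixed set of sensors such that, for all sufficiently large $L$, the problem lies in $\mathcal P_r$ and*
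$$J^c\ge c\,\frac{\ell^\gamma}{\log\ell}\,J^g.$$

*Proof.* Let $k$ be the largest integer with $n=\lceil(m/\alpha)^k\rceil\le\ell$, and put $p=2^{-n}$. The state is $(y_t,\xi_t)$, where $\xi_t$ is a fresh bit of entropy $6p\log m$. The component $y_t$ is either $\bot$ or a pair $(i,a)$ with $1\le i\le k+1$ and $a\in\mathbb Z_m^k$.

With probability $1-\alpha$, this component is redrawn. It then becomes $(1,a)$, with $a$ uniform, with probability $p$, and becomes $\bot$ otherwise. With probability $\alpha$ it advances: $(i,a)$ becomes $(i+1,a)$ for $i\le k$, and all other values become $\bot$. The kernel is $\alpha$-diffusive, and the stationary probability of $(i,a)$ is $(1-\alpha)p\alpha^{i-1}m^{-k}$.

Put $q=(1-\alpha)p\alpha^k$. The sensors, and their rewards under the stationary law, are as follows.

- The *decoy* reports $\xi_t$, for reward $6p\log m$.
- The *reader* reports $a_i$ if $y_t=(i,a)$ with $i\le k$, and uniform noise otherwise. Its reward is at most $p\log m$.
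- *Test $a'$* reports whether $y_t=(k+1,a')$. Its reward is $H_b(qm^{-k})\le(2p/n)\log(en/(2p))\le4p$.

The decoy is strictly best, and its output says nothing about later states. Hence $J^g=6pL\log m$.

Now use cycles of $k$ reads followed by a test of the string read. The test fires exactly when a target appears at the first stage of the cycle and survives to the last. Given all earlier cycles, this has probability $q$. Each string has conditional probability at least $(1-\alpha)(1-p)^km^{-k}$, through the event that $y_t=\bot$ during the reads. For large $k$, the probability of firing given the whole history is therefore at most $2pm^k$.

As in (6), each test earns at least $qn/2\ge(1-\alpha)pm^k/2$. For $L\ge k+1$ and large $k$,
$$J^c\ge\frac{(1-\alpha)m^k}{4(k+1)}\,pL\ge rL.$$
Since $m^k\ge c\ell^\gamma$ and $k+1\le C\log\ell$, the result follows. □

## 4 Greedy vs Polynomial Time Control

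A planner that inspects the whole model can easily solve the examples of Section 3. We now construct examples that defeat every efficient planner, assuming ETH. This hypothesis states that 3SAT cannot be solved in time subexponential in the number of variables.

A *polynomial time controller* is a deterministic polynomial time algorithm that receives the model, as explicit tables of rational numbers, together with a history, and returns the next sensor. Such a controller can attain the order in Theorem 1. By the proof of Lemma 1, it suffices to choose at each stage a sensor whose unconditional reward is at least $b_t/2$. Polynomially many digits of precision suffice for this, by Pinsker's inequality.

We reduce from constraint satisfaction. A *2-CSP* has variables taking labels in a finite set, and $k$ constraints, each listing the permitted label pairs for two distinct variables. Let $N$ be its description length.

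**Fact 1** ([12, 13]). *Assume ETH and fix $\delta>0$. No algorithm with running time $f(k)N^{O(1)}$, for computable $f$, distinguishes satisfiable 2-CSPs from those in which every assignment satisfies at most $\delta k$ constraints.*

Theorem 1.2 of [12] states this for some $\delta<1$, with the number $t$ of variables as parameter. To bound $k$, consider each pair of variables, carrying a fraction $w$ of the constraints, and replace those constraints by $\lceil t^2w\rceil$ copies of their conjunction. This leaves at most $2t^2$ constraints and at least half the gap. To make $\delta$ arbitrary, pass to the constraint–variable projection game and repeat it a constant number of times. By [13], the $s$-fold repetition of a projection game of value at most $1-\epsilon$ has value at most $(1-\epsilon/2)^{\Omega(\epsilon s)}$, regardless of the label set.

The next game masks the digits of the key. Consistent queries share a small amount of mask randomness, which can be read in a few extra rounds. Inconsistent queries encounter nearly independent masks.

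**Lemma 5.** *For each rational $\epsilon\in(0,1/4)$ there is $\delta>0$ with the following property. Take a 2-CSP with $k$ nonempty constraints and at most $\epsilon k$ variables, each occurring in a constraint. In time $f(k)N^{O(1)}$ one can construct a guessing game with $k\le K\le(1+3\epsilon)k$ rounds such that:*

*(a) if the 2-CSP is satisfiable, some strategy always succeeds;*

*(b) if every assignment satisfies at most $\delta k$ constraints, every strategy has $v(\pi)\le2m^{-(1-4\epsilon)k}$.*

*Proof.* Choose a rational $\rho\in(0,1/2)$ with $H_b(\rho)/\log2+\rho<\epsilon$, and put $\delta=\epsilon\rho^2$. Let variable $i$ occur in $d_i$ constraints, and put $D_i=\lceil\epsilon d_i\rceil$.

*Mask vectors.* For each constraint $e$ containing $i$ we choose $g_{i,e}\in\mathbb Z_m^{D_i}$. We require that, for uniform $R\in\mathbb Z_m^{D_i}$, any collection of at most $\rho d_i$ products $\langle g_{i,e},R\rangle$ be independent and uniform.

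The Gilbert–Varshamov argument supplies these vectors. For each prime $P$ dividing $m$, choose vectors modulo $P$ one at a time, avoiding all linear combinations of at most $\rho d_i$ earlier ones. At most $e^{H_b(\rho)d_i}P^{\rho d_i}<P^{D_i}$ vectors are excluded at each step. Combine the choices by the Chinese remainder theorem. A matrix of full row rank modulo every prime dividing $m$ is surjective over $\mathbb Z_m$, which gives the requirement.

*The game.* Put $G=2k^2m^k$. The secret has three independent parts:

- a uniform key $a\in\mathbb Z_m^k$;
- a hash function $\chi$ from labels to $\{1,\dots,G\}$, under which any two distinct labels collide with probability at most $1/G$;
- independent uniform vectors $R_{i,y}\in\mathbb Z_m^{D_i}$, for each variable $i$ and $1\le y\le G$.

The hash function can be drawn uniformly from a family of size $O((N+G)^2)$ [14]. There are therefore at most $f(k)N^2$ secrets.

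Round $e\le k$ corresponds to constraint $e$, say on variables $i,i'$. A query is a permitted pair $(\lambda,\lambda')$, and its answer is
$$a_e+\langle g_{i,e},R_{i,\chi(\lambda)}\rangle+\langle g_{i',e},R_{i',\chi(\lambda')}\rangle.$$
Call the sum of the last two terms the *mask*. There is one further round for each variable $i$ and coordinate $j\le D_i$. Its query is a label $\lambda$, and its answer is coordinate $j$ of $R_{i,\chi(\lambda)}$. Since $\sum_id_i=2k$, we have $K=k+\sum_iD_i\le(1+3\epsilon)k$.

*Part (a).* Use the labels of one satisfying assignment in every round. The further rounds determine all the masks, and hence the key.

*Part (b).* Fix a strategy and a string $Z\in\mathbb Z_m^K$. Together they determine all the queries and the guess. For the strategy to see $Z$ and succeed, the key must take a prescribed value, and so must the $k$ masks of these fixed queries. Those masks are independent of the key.

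Call $(i,\lambda)$ *heavy* if more than $\rho d_i$ of the first $k$ queries assign $\lambda$ to $i$, and *light* otherwise. Each variable has at most $1/\rho$ heavy labels. As is usual in label cover reductions, give each variable an independent uniformly chosen heavy label, or any label if it has none. A constraint whose query has two heavy labels is satisfied with probability at least $\rho^2$. There are thus at most $\delta k/\rho^2=\epsilon k$ such constraints, and at least $(1-\epsilon)k$ masks contain a light term.

The first $k$ queries use at most $2k$ labels, so $\chi$ is injective on them except with probability at most $2k^2/G=m^{-k}$. Fix an injective $\chi$. Distinct pairs $(i,\lambda)$ now use independent vectors. All light terms are therefore independent and uniform, and independent of the heavy terms. Each term occurs in just one mask, so the masks containing a light term are independent and uniform.

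The probability of seeing $Z$ and succeeding is consequently at most
$$m^{-k}\big(m^{-(1-\epsilon)k}+m^{-k}\big)\le2m^{-(2-\epsilon)k}.$$
Summing over at most $m^{(1+3\epsilon)k}$ strings proves (b). □

**Theorem 4.** *Assume ETH, and fix a rational $\alpha\in(0,1)$, an integer $m\ge2$, and constants $\eta\in(0,\gamma]$ and $\Lambda>0$. No polynomial time controller produces a policy $\pi$ satisfying*
$$J^c\le\Lambda\,\ell^{\gamma-\eta}J(\pi)\tag{8}$$
*for every $r\in(0,1/e]$ and every problem in $\mathcal P_r$ with rational tables.*

*Proof.* Suppose that such a controller exists. By decreasing $\eta$, assume that it is rational. Put $\epsilon=\eta/8$ and take $\delta$ from Lemma 5.

Given an instance from Fact 1, reject it if some constraint is empty, and delete unused variables. Duplicate all constraints the same constant number of times, so that there are at most $\epsilon k$ variables and $k$ exceeds a sufficiently large constant. Apply Lemma 5, and then Lemma 4 with the same $k$. Since $n$ is bounded by a function of $k$, the resulting tables can be written in time $f(k)N^{O(1)}$.

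Run the controller on all histories, of which there are at most $m^{K+1}$, to obtain its strategy $\pi$. Compute $v(\pi)$ exactly by enumerating the secrets. Accept if and only if
$$v(\pi)>2m^{-(1-4\epsilon)k}.$$
The total time is again of the form $f(k)N^{O(1)}$.

By Lemma 5(b), instances in which at most $\delta k$ constraints can be satisfied are rejected. Suppose that a satisfiable instance is rejected. Its sensing problem lies in $\mathcal P_r$ with $\ell=n$, and (5) gives
$$\frac{J^c}{J(\pi)}\ge\frac{m^{(1-4\epsilon)k}}{2(\kappa+8)}.$$
On the other hand, $n\le2(m/\alpha)^{(1+3\epsilon)k}$ and $(m/\alpha)^\gamma=m$. Thus (8) gives
$$\frac{J^c}{J(\pi)}\le2\Lambda\,m^{(1+3\epsilon)(1-\eta/\gamma)k}\le2\Lambda\,m^{(1-5\epsilon)k}.$$
These bounds are incompatible once $m^{\epsilon k}>4\Lambda(\kappa+8)$. Every satisfiable instance is therefore accepted, contradicting Fact 1. □

## 5 Conclusion

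For finite-state chains with $\alpha$-diffusive kernels and $m$-output sensors, a closed loop guarantee of the kind conjectured in [1] exists, and its exact order is $(\log(1/r))^\gamma$. Fixed lookahead does not improve that order. Under ETH, for rational $\alpha$, no deterministic polynomial time controller improves the exponent. We have not optimized the constants, and for stationary problems a factor $\log\log(1/r)$ remains between the upper and lower bounds.
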